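# Limits of Side Information in the Fast Performance Evaluation of Random Linear Block Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling (IS) shortens the simulation of coded systems, especially when the IS distribution is tailored to the code. In this paper, we ask how much the distribution has to know about the code. We consider maximum-likelihood decoding of a uniformly random binary linear $(n,k)$ code of fixed rate $R$ below capacity. The channel is continuous, memoryless and symmetric, and its log-likelihood ratio has all exponential moments. This includes every additive white generalized Gaussian noise (AWGGN) channel. Sample size is measured by relative variance, and the results hold with probability tending to one over the code as $n\to\infty$.

For $o(n^2)$ bits of arbitrary side information, we find the exact exponent of the sample size and attain it with an i.i.d. distribution that uses no side information. The exponent is positive exactly when $R<E_0'(1/2)$, where $E_0$ is Gallager's function. At these rates it stays positive when the side information is any fixed fraction $\beta<1$ of the $k(n-k)$ bits that specify the code. On AWGGN channels, the $L_p$-norm estimator of Pan and Mow is exponentially worse than the optimum at every rate. For shape parameter $p\ge1$, the optimal exponent tends to $(1-\beta)(1-R)$ as the signal-to-noise ratio grows.

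## I. Introduction

Monte Carlo estimation of a word error rate $P_e$ takes on the order of $1/P_e$ decodings. Importance sampling (IS) reduces this cost by drawing the channel output from a biased distribution. Some designs use almost nothing about the code, such as the best Bernoulli distribution for the binary symmetric channel [2]. Others use a list of its dominant error events [3]. With complete knowledge of the code, zero variance is possible in principle.

Pan and Mow [1] give a general design framework. A mapping function sends the channel output to the real line, and its level sets are reweighted optimally. For the additive white generalized Gaussian noise (AWGGN) channel they use the $L_p$-norm of the noise, and they derive the gain for a fixed code at high signal-to-noise ratio (SNR). They also remark that a mapping function built from side information about the coded system could be more efficient [1, Sec. IV]. This leaves two questions: how much can be gained, and how much side information does it take?

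Existing results do not answer them. The estimator in [4] is efficient, but it estimates an ensemble average and not the error rate of one code. Chatterjee and Diaconis [5] characterize the sample size for a given target and a given IS distribution. For mixtures of exponential tilts [6], Song and Fellouris [7] show, in a random-walk setting, that every dominant region needs its own component. Counting components does not bound side information, since one generator matrix describes a mixture over all $2^k$ codewords. We know of no earlier lower bound for arbitrary IS distributions that are allowed to depend on the code.

In this paper, we prove such bounds for almost all binary linear codes of rate $R$ below capacity, under maximum-likelihood decoding (MLD), on the symmetric channels of Section II. The side information is an arbitrary function of the code, of length $\beta k(n-k)+o(n^2)$ bits. Let $S(\beta)$ be the best exponent of the sample size needed for a fixed relative standard deviation. The contributions are the following.

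1. We determine $S(0)$ and attain it with an explicit, code-independent mapping function of summation form. It is zero if and only if $R\ge E_0'(1/2)$, a rate between the critical rate and capacity.
2. We prove $S(\beta)\ge S(0)-\beta(1-R)$. On the exponential scale, each halving of the sample size thus costs at least $k$ bits. For $R<E_0'(1/2)$ we prove $S(\beta)>0$ for all $\beta<1$, so a subexponential sample size needs essentially as many bits as the code itself. On an interval of rates, $S(\beta)=S(0)$ for all small $\beta$.
3. At rates where the random coding exponent is linear and expurgation does not help, we prove corresponding bounds without reference to the variance. With too few samples, the estimate is a vanishing fraction of $P_e$.
4. On AWGGN channels, every $L_p$-spherical distribution has exponent strictly above $S(0)$. Its exponent is unbounded in the SNR, whereas $S(0)\le1-R$. For $p\ge1$, $S(\beta)$ tends to $(1-\beta)(1-R)$ at high SNR.

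The results are asymptotic in $n$. They do not cover structured code families, suboptimal decoders, or methods other than IS.

Section II gives the preliminaries, and Section III constructs the mapping function. Section IV shows that the errors of a random code cannot be located with limited side information. Section V derives the sample size bounds, Section VI treats the AWGGN channel, and Section VII concludes.

## II. Preliminaries

Logarithms are to base 2, $h$ is the binary entropy function, $x^+=\max\{x,0\}$, and $|c|$ is the Hamming weight. A density also denotes its measure. A one-dimensional density applied to a vector $\mathbf y$ denotes the product density.

### A. Channel and Code

The inputs 0 and 1 produce output densities $f(y)$ and $f(-y)$. Let $\ell(y)=\log(f(y)/f(-y))$. Throughout, we assume that $f>0$, that $\ell$ is not almost everywhere zero, and that $\int f2^{t|\ell|}<\infty$ for all $t$. The AWGGN channel has $f(y)\propto\exp(-|y-1|^p/\alpha^p)$. It qualifies for all $p,\alpha>0$, since $|\ell(y)|=O(1+|y|^{(p-1)^+})$.

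Fix $R>0$ below capacity, let $k=\lfloor Rn\rfloor$, and define $\delta\in(0,1/2)$ by $h(\delta)=1-R$. The code $\mathcal C$ is a uniformly random $k$-dimensional subspace of $\mathbb F_2^n$. We write w.h.p. for "with probability tending to one over $\mathcal C$". The zero word is sent, and ties count as errors. With $\langle c,\ell\rangle=\sum_ic_i\ell(y_i)$,

$$\mathcal E=\{\mathbf y:\langle c,\ell\rangle\le0\text{ for some }c\in\mathcal C\setminus\{0\}\},\qquad P_e=f(\mathcal E).\tag{1}$$

We use four elementary facts.

- The number of $k$-dimensional subspaces of $\mathbb F_2^{k+j}$ lies between $2^{kj}$ and $4\cdot2^{kj}$.
- Any $j$ linearly independent words all lie in $\mathcal C$ with probability at most $2^{-j(n-k)}$. Hence the expected number of independent $j$-tuples in $\mathcal C\cap K$ is at most $(2^{k-n}|K|)^j$.
- For each $\epsilon>0$, w.h.p. all nonzero codewords have relative weight in $[\delta-\epsilon,1-\delta+\epsilon]$.
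- The indicators of distinct nonzero words have a common nonpositive covariance, so every real function $\varphi$ satisfies

$$\operatorname{Var}\sum_{c\in\mathcal C\setminus\{0\}}\varphi(c)\le2^{k-n}\sum_{c\neq0}\varphi(c)^2.\tag{2}$$

### B. Importance Sampling with Side Information

The IS estimator is

$$\hat P_e=\frac1N\sum_{i=1}^N1_{\mathcal E}(\mathbf y_i)\frac{f(\mathbf y_i)}{q_i(\mathbf y_i)},\qquad\mathbf y_i\sim q_i.\tag{3}$$

If every $q_i$ equals a density $q$ that is positive on $\mathcal E$, a relative standard deviation $\kappa$ requires $N\ge(V(q)-1)/\kappa^2$, where

$$V(q)=P_e^{-2}\int_{\mathcal E}f^2/q\in[1,\infty].\tag{4}$$

A *$\beta$-family* is a sequence of collections $\mathcal F_n$, fixed before the code is drawn, with $\log|\mathcal F_n|\le\beta k(n-k)+o(n^2)$. Side information selects one member of a family of densities, with no limit on computation. We define

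$$S(\beta)=\inf\Big\{s:\text{ some $\beta$-family of densities has }\min_{q\in\mathcal F_n}V(q)\le2^{ns}\text{ w.h.p.}\Big\}.$$

Our lower bounds hold in the strong form: for any $s$ below the bound, w.h.p. *every* member of the family has $V(q)\ge2^{ns}$.

This model covers adaptation. In an *adaptive run*, $N$ is fixed and each $q_i\in\mathcal F_n$ may depend on the code and on earlier samples. If the $q_i$ are positive on $\mathcal E$, the centered terms of (3) are martingale differences. The relative variance is then at least $(\min_qV(q)-1)/N$.

Histogram weights, as in [1, Algorithm 1], need not be counted as side information. Any mixture of $M=2^{o(n)}$ shell densities is at most $M$ times their uniform mixture, so the weights improve $V$ by at most a factor $M$.

### C. Gallager's Function

Gallager's function [8] can be written as

$$E_0(r)=r-\log\int f\,\big(1+2^{-\ell/(1+r)}\big)^r.\tag{5}$$

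It is concave and continuously differentiable, and $E_0'(0)$ is the capacity. With the Bhattacharyya parameter $b=\int f2^{-\ell/2}$, put

$$R_{\rm x}=1-h\Big(\frac b{1+b}\Big),\qquad R_{\rm cr}=E_0'(1),\qquad R_{\rm s}=E_0'(1/2).$$

## III. A Code-Independent Mapping Function

In this section, we define the optimal exponent by a convex program. The solution of its dual gives the mapping function.

### A. The Exponent and Its Dual Form

A *test law* $Q$ is a law of $(X,Y)\in\{0,1\}\times\mathbb R$ with $D:=D(Q_Y\|f)<\infty$. Here $X$ represents a bit of a competing codeword. The moment assumption gives $\mathbb E|\ell(Y)|<\infty$. Let $Q_0,Q_1$ be the conditional densities of $Y$, and set

$$\omega=\mathbb EX,\qquad I=I(X;Y),\qquad\tau=1-R-H(X|Y),\qquad\lambda=-\log\int\sqrt{Q_0Q_1}.$$

Call $Q$ *feasible* if $\delta\le\omega\le1-\delta$ and $\mathbb E[X\ell(Y)]\le0$. For $\rho\in\{1/2,1\}$, define

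$$F_\rho=\inf_{Q\text{ feasible}}(D+\rho\tau^+),\qquad S^\star=2(F_1-F_{1/2}).\tag{6}$$

Since $\tau\le1-R$, we have $0\le S^\star\le1-R$.

Call $Q$ *interior* if $\delta<\omega<1-\delta$ and either $\mathbb E[X\ell(Y)]<0$ or $Q_1$ is an even function. The condition on $\omega$ is equivalent to $\tau<I$.

Let $Q^\circ$ make $X$ uniform and independent of $Y\sim f(-y)$. If $Q$ is feasible, then $(1-\eta)Q+\eta Q^\circ$ is interior. As $\eta\downarrow0$, its $\tau$ and $\lambda$ converge to those of $Q$ by dominated convergence. By convexity, the upper limit of its $D$ is at most that of $Q$. We refer to this approximation as *mixing*.

For $r,v\ge0$ and $u\in\mathbb R$, let

$$\nu(y)=\max_{0\le x\le1}\{rh(x)+x(u-v\ell(y))\}.\tag{7}$$

This equals $r\log(1+2^{(u-v\ell(y))/r})$ for $r>0$, and $(u-v\ell(y))^+$ for $r=0$. Put

$$\psi(u)=\min\{u\delta,u(1-\delta)\},\qquad\Psi(r,u,v)=r(1-R)+\psi(u)-\log\int f2^\nu,\qquad g=\frac{f2^\nu}{\int f2^\nu}.$$

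**Lemma 1.** *For $r\le\rho$ and feasible $Q$,*

$$D+\rho\tau^+\ge\Psi(r,u,v)+D(Q_Y\|g).\tag{8}$$

*Moreover, $F_\rho$ is the maximum of $\Psi$ over $0\le r\le\rho$, $u\in\mathbb R$, $v\ge0$, and this maximum is attained.*

*Proof.* Taking $x=\Pr(X=1|Y=y)$ in (7) gives $\mathbb E\nu(Y)\ge r(1-R-\tau)+\psi(u)$. Together with $D=D(Q_Y\|g)+\mathbb E\nu(Y)-\log\int f2^\nu$, this proves (8).

For the converse, we use Lagrange duality [10, Sec. 8.6]. If a convex program has finite value and a point satisfying its inequality constraints strictly, then some nonnegative multipliers make the infimum of the Lagrangian equal to that value.

Minimize $D+\rho t$ over test laws and $t\ge0$, subject to $\tau\le t$, $\omega\ge\delta$, $\omega\le1-\delta$ and $\mathbb E[X\ell(Y)]\le0$. The program is convex, and $(Q^\circ,1)$ satisfies the constraints strictly. Let $r,u_1,u_2,v$ be the multipliers, and let $u=u_1-u_2$. Finiteness forces $r\le\rho$. Minimizing the Lagrangian over $\Pr(X=1|Y)$ and then over $Q_Y$ gives

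$$F_\rho=r(1-R)+u_1\delta-u_2(1-\delta)-\log\int f2^\nu\le\Psi(r,u,v).\qquad\blacksquare$$

### B. Two Explicit Test Laws

For $0\le r\le1$, define $Q^{(r)}$ by

$$Q_Y\propto f\,(1+2^{-\ell/(1+r)})^r,\qquad\Pr(X=1|Y=y)=\big(1+2^{\ell(y)/(1+r)}\big)^{-1}.$$

Substituting the definition of $\ell$ shows that $Q_1$ is even. Hence $\mathbb E[X\ell(Y)]=0$ and $H(X|Y)=\mathbb E\log(1+2^{-\ell(Y)/(1+r)})$. Differentiating (5) now gives

$$\tau=E_0'(r)-R,\qquad D+r\tau=E_0(r)-rR=\Psi\Big(r,0,\frac r{1+r}\Big).\tag{9}$$

The quantities $I$ and $\lambda$ of $Q^{(r)}$ are positive, finite and continuous in $r$. Let $R_{\rm s}'=R_{\rm s}-I(Q^{(1/2)})$, so that $Q^{(1/2)}$ is interior exactly when $R>R_{\rm s}'$. Note also that $R_{\rm cr}-R_{\rm x}=I(Q^{(1)})>0$.

For $R<R_{\rm cr}$, define the feasible law $Q^*$ by

$$\omega=\max\{\delta,b/(1+b)\},\qquad Q_0=f,\qquad Q_1=f2^{-\ell/2}/b.$$

If $R>R_{\rm x}$, then $Q^*=Q^{(1)}$ and $\tau=R_{\rm cr}-R$. Otherwise $\omega=\delta$ and $\tau=I$. In both cases $\tau>0$.

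Put $\Gamma(x)=1-R-h(x)-x\log b$. Since $D=-\omega\log b-I$, we have $D+\tau=\Gamma(\omega)$. This also equals $\Psi(1,u,1/2)$ when $2^ub=\omega/(1-\omega)$. Therefore $Q^*$ satisfies

$$F_1=D+\tau=\min_{x\ge\delta}\Gamma(x).\tag{10}$$

### C. The IS Distribution

**Theorem 1.** *Let $\nu$ and $g$ correspond to a maximizer in Lemma 1 for $\rho=1/2$. For every $\epsilon>0$, w.h.p.*

$$P_e\le2^{-n(F_1-\epsilon)},\qquad\int_{\mathcal E}f^2/g\le2^{-n(2F_{1/2}-\epsilon)}.$$

*Proof.* Fix $0<\eta<\delta$. Let $\theta(\mathbf y)$ be the probability that $\mathcal C$ contains a word $c$ of relative weight in $[\delta-\eta,1-\delta+\eta]$ with $\langle c,\ell\rangle\le0$. For either value of $\rho$, take a maximizer $(r,u,v)$, with density $g_\rho$, and put $w(\mathbf y)=\sum_i\nu(y_i)$.

Every such word satisfies $u|c|-v\langle c,\ell\rangle\ge n(\psi(u)-|u|\eta)$. For $r>0$ we have $\sum_c2^{(u|c|-v\langle c,\ell\rangle)/r}=2^{w(\mathbf y)/r}$. The union bound and $\theta^\rho\le\theta^r$ therefore give

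$$\theta(\mathbf y)^\rho\le2^{w(\mathbf y)-n(r(1-R)+\psi(u)-|u|\eta)}=2^{-n(F_\rho-|u|\eta)}\frac{g_\rho(\mathbf y)}{f(\mathbf y)}.\tag{11}$$

For $r=0$, (11) holds because $w(\mathbf y)\ge u|c|-v\langle c,\ell\rangle$ for every $c$.

Hence $\int\theta f\le2^{-n(F_1-O(\eta))}$ and $\int\theta f^2/g_{1/2}\le2^{-n(2F_{1/2}-O(\eta))}$. W.h.p. all nonzero codewords have weights in the stated range. Markov's inequality with small $\eta$ completes the proof. $\blacksquare$

The ratio $g(\mathbf y)/f(\mathbf y)$ depends only on $w(\mathbf y)=\sum_i\nu(y_i)$. Thus $g$ belongs to the framework of [1] with mapping function $w$, and the optimal reweighting of [1, Theorem 1] does at least as well. A sample from $g$ consists of $n$ independent scalar draws.

## IV. Locating the Errors of a Random Code

In this section, we show that small sets from a $\beta$-family miss almost all errors of a given type. To each set of channel outputs we attach a small set of binary words, which any code with many errors in that set must meet heavily. The strategy is in the spirit of the container method [11].

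Fix a test law with $\delta<\omega<1-\delta$ and weights $d=d_n$ with $d/n\to\omega$. Let $\mathcal W$ be the set of words of weight $d$, and put

$$A=2^{k-n}|\mathcal W|=2^{an+o(n)},\qquad a=I-\tau>0.$$

A quantity is *negligible* if it is at most $2^{-\zeta n}$ for large $n$, where $\zeta>0$ does not depend on the sequence $d_n$. An event is *overwhelming* if its complement has negligible probability. Define

$$Q_c(\mathbf y)=\prod_iQ_{c_i}(y_i),\qquad\bar Q(\mathbf y)=\prod_iQ_Y(y_i),\qquad\mu=\frac1A\sum_{c\in\mathcal C\cap\mathcal W}Q_c.$$

If $\pi$ is the i.i.d. Bernoulli($\omega$) law, then

$$\bar Q=\sum_c\pi(c)Q_c,\qquad\pi(c)=2^{-o(n)}/|\mathcal W|\quad(c\in\mathcal W).\tag{12}$$

### A. Sets of Words

**Lemma 2.** *Let $t>\beta(1-R)$. There is $\zeta>0$, depending only on $R,\omega,\beta,t$, with the following property. For every $\beta$-family of sets $K\subseteq\mathcal W$ with $|K|\le2^{-tn}|\mathcal W|$, it is overwhelming that all members satisfy $|\mathcal C\cap K|\le2^{-\zeta n}A$.*

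*Proof.* See the Appendix. $\blacksquare$

### B. Overlap of Error Events

For $\epsilon>0$, define

$$\mathcal D_c=\{\mathbf y:\bar Q(\mathbf y)>0,\ |\log(Q_c(\mathbf y)/\bar Q(\mathbf y))-nI|\le\epsilon n\},\qquad\sigma(c,c')=2^{nI}\bar Q(\mathcal D_c\cap\mathcal D_{c'}),$$

$$\mathcal U=\bigcup_{c\in\mathcal C\cap\mathcal W}\mathcal D_c,\qquad\tilde\mu=\frac1A\sum_{c\in\mathcal C\cap\mathcal W}Q_c1_{\mathcal D_c}.$$

Call a code *regular* if it has two properties. First, $A/2\le|\mathcal C\cap\mathcal W|\le2A$. Second, $|\mathcal C\cap U|\le2^{\epsilon n}(1+2^{k-n}|U|)$ for every set $U=\{c\in\mathcal W:|c+c'|=j\}$ with $c'\in\mathcal W$ and $0\le j\le n$.

**Lemma 3.** *Regularity is overwhelming. For a regular code and large $n$, the mass of $\mu-\tilde\mu$ is negligible and $\bar Q(\mathcal U)\le2^{-n(\tau-2\epsilon)}$. Moreover, for all $c'\in\mathcal W$, $\gamma\ge0$ and measurable $G$, with the convention $0\cdot\infty=0$,*

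$$\sum_{c\in\mathcal C\cap\mathcal W,\ |c+c'|\ge\gamma n}\sigma(c,c')\le2^{-n(\min\{\tau,\gamma\lambda\}-4\epsilon)},\tag{13}$$

$$\bar Q(G)\ge\tilde\mu(G)^2\,2^{-n(\tau^++7\epsilon)}.\tag{14}$$

*Proof.* The first regularity condition follows from (2) and Chebyshev's inequality. For the second, we count independent tuples as in [12]. Let $m=\lceil2/\epsilon\rceil$. If $U$ violates the condition, then $\mathcal C\cap U$ contains at least $(2^{\epsilon n-1}(1+2^{k-n}|U|))^m$ independent $m$-tuples. By Markov's inequality this has probability at most $2^{m-2n}$. There are at most $(n+1)2^n$ sets $U$.

Under $Q_x$, the variable $\log(Q_x/Q_Y)$ is bounded above, and $Q_Y/Q_x$ has mean at most 1. Chernoff's bound therefore makes $1-Q_c(\mathcal D_c)$ negligible, and with it the mass of $\mu-\tilde\mu$. The bound on $\bar Q(\mathcal U)$ follows from $\bar Q(\mathcal D_c)\le2^{-n(I-\epsilon)}$.

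On $\mathcal D_c\cap\mathcal D_{c'}$ we have $2^{nI}\bar Q\le2^{\epsilon n}\sqrt{Q_cQ_{c'}}$. Hence $\sigma(c,c')\le2^{\epsilon n-\lambda|c+c'|}$. By (12), we also have

$$2^{k-n}\sum_{c\in\mathcal W}\sigma(c,c')\le2^{k-n+\epsilon n}\sum_{c\in\mathcal W}Q_c(\mathcal D_{c'})\le2^{\epsilon n+o(n)}A\,\bar Q(\mathcal D_{c'})\le2^{-n(\tau-2\epsilon)+o(n)}.$$

By symmetry, $\sigma(c,c')$ depends only on $|c+c'|$. Grouping by distance and using regularity bounds the sum in (13) by

$$2^{\epsilon n}\big[(n+1)2^{\epsilon n-\gamma\lambda n}+2^{-n(\tau-2\epsilon)+o(n)}\big],$$

which proves (13).

Finally, $\tilde\mu/\bar Q\le A^{-1}2^{n(I+\epsilon)}\sum_{c\in\mathcal C\cap\mathcal W}1_{\mathcal D_c}$. Using (13) with $\gamma=0$,

$$\int\frac{\tilde\mu^2}{\bar Q}\le\frac{2^{n(I+2\epsilon)}}{A^2}\sum_{c,c'\in\mathcal C\cap\mathcal W}\sigma(c,c')\le2^{n(\tau-\min\{\tau,0\}+6\epsilon)+o(n)}.$$

The Cauchy–Schwarz inequality gives (14). $\blacksquare$

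### C. Sets of Channel Outputs

**Lemma 4.** *Let $0<s<\tau$, and suppose that one of the following holds:*

*(i) $s<\tau-\beta(1-R)$;*

*(ii) $s<\min\{\gamma\lambda,\ (1-\beta)(1-R)-h(\gamma)\}$ for some $\gamma\in(0,1/2)$;*

*(iii) $\lambda<\infty$ and $\beta\le\beta_0$, where $\beta_0>0$ depends only on $Q$ and $R$.*

*Then, for every $\beta$-family of measurable sets $T\subseteq\mathbb R^n$ with $\bar Q(T)\le2^{-n(\tau-s)}$, it is overwhelming that $\max_T\mu(T)$ is negligible.*

*Proof.* In each case we construct a set $K$ that depends only on $T$, and then apply Lemma 2. Put $\phi(c)=Q_c(T)\in[0,1]$. By (12), $\mathbb E_\pi\phi=\bar Q(T)$.

*Case (i).* Let $K=\{c\in\mathcal W:\phi(c)>2^{-\epsilon n}\}$. By Markov's inequality, $|K|/|\mathcal W|\le2^{-n(\tau-s-\epsilon)+o(n)}$, so Lemma 2 applies for small $\epsilon$. A regular code has $\mu(T)\le|\mathcal C\cap K|/A+2^{1-\epsilon n}$.

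*Case (ii).* We use a maximal packing in the manner of Feinstein [14], but we pack entire codes. Choose $t$ with $\beta(1-R)<t<1-R-h(\gamma)-s$, and take $\zeta$ from Lemma 2. Then choose $0<\epsilon<\zeta$ such that

$$s+15\epsilon\le\min\{\tau,\gamma\lambda\},\qquad t+10\epsilon\le1-R-h(\gamma)-s.$$

Call a code *heavy* if it is regular and $\tilde\mu(T)\ge4\cdot2^{-\epsilon n}$.

We select heavy codes one at a time. Suppose $\mathcal C_1,\dots,\mathcal C_j$ have been selected, where $j\ge0$. Let $\mathcal Z_j$ be the union of their sets $\mathcal U$. Let $K_j$ consist of the words of $\mathcal W$ at distance less than $\gamma n$ from $\bigcup_{i\le j}(\mathcal C_i\cap\mathcal W)$. If some heavy code has at most $2^{-\epsilon n}A$ words in $K_j$, select it as $\mathcal C_{j+1}$. Otherwise stop, and set $K=K_j$.

Let $j^*=2^{n(s+9\epsilon)}$, and suppose $\mathcal C_{j+1}$ is selected with $j\le j^*$. For $c'\in\mathcal W\setminus K_j$, applying (13) to each earlier code gives

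$$Q_{c'}(\mathcal D_{c'}\cap\mathcal Z_j)\le j\,2^{-n(\min\{\tau,\gamma\lambda\}-5\epsilon)}\le2^{-\epsilon n}.$$

The measure $\tilde\mu$ of $\mathcal C_{j+1}$ therefore gives $\mathcal Z_j$ mass at most $3\cdot2^{-\epsilon n}$. So it gives $T\cap(\mathcal Z_{j+1}\setminus\mathcal Z_j)$ mass at least $2^{-\epsilon n}$. By (14),

$$\bar Q\big(T\cap(\mathcal Z_{j+1}\setminus\mathcal Z_j)\big)\ge2^{-n(\tau+9\epsilon)}.$$

These sets are disjoint and $\bar Q(T)\le j^*2^{-n(\tau+9\epsilon)}$. Hence at most $j^*$ codes are selected, and

$$|K|\le j^*\cdot2A\cdot2^{nh(\gamma)}\le2^{-tn}|\mathcal W|.$$

By the stopping rule, every heavy code has more than $2^{-\epsilon n}A\ge2^{-\zeta n}A$ words in $K$. By Lemmas 2 and 3, it is overwhelming that the random code is regular and is heavy for no $T$. Since $\mu-\tilde\mu$ has negligible mass, the claim follows.

*Case (iii).* We use the biased Fourier expansion [15]. Let $\chi(x)=(x-\omega)/\sqrt{\omega(1-\omega)}$. The functions $\chi_M(c)=\prod_{i\in M}\chi(c_i)$, for $M\subseteq\{1,\dots,n\}$, form an orthonormal basis of $L^2(\pi)$.

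Let $\varrho^2=\mathbb E\big(\mathbb E[\chi(X)|Y]\big)^2$. Then $0<\varrho<1$, because $I>0$ and $\lambda<\infty$. The coefficient $\hat\phi(M)$ is the inner product in $L^2(\bar Q)$ of $1_T$ with $\prod_{i\in M}\mathbb E[\chi(X)|Y=y_i]$. These products are orthogonal and have norms $\varrho^{|M|}$. Bessel's inequality gives $\sum_M\varrho^{-2|M|}\hat\phi(M)^2\le1$.

Choose $\xi\in(0,1/2)$ with $2h(\xi)+4\xi\log\|\chi\|_\infty<a$. Write $\phi=\phi_1+\phi_2$, where $\phi_1$ contains the terms with $|M|\le\xi n$. Then

$$\|\phi_1\|_2^2\le\bar Q(T),\qquad\|\phi_2\|_2^2\le\varrho^{2\xi n}.$$

The set $K=\{c\in\mathcal W:|\phi_2(c)|>\varrho^{\xi n/2}\}$ has $|K|/|\mathcal W|\le\varrho^{\xi n}2^{o(n)}$. Lemma 2 applies to it whenever $\beta\le\beta_0:=\frac12\min\{1,\xi\log(1/\varrho)\}$.

To control $\phi_1$, consider the matrix with entries $A^{-1}\sum_{c\in\mathcal C\cap\mathcal W}\chi_M(c)\chi_{M'}(c)$ for $|M|,|M'|\le\xi n$. It has at most $2^{2nh(\xi)}$ entries. By (2), each has variance at most $\|\chi\|_\infty^{4\xi n}/A$. By the choice of $\xi$, it is overwhelming that the matrix is within Frobenius distance 1 of its mean. On this event, (12) shows that all $\varphi$ of degree at most $\xi n$ satisfy

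$$A^{-1}\sum_{c\in\mathcal C\cap\mathcal W}\varphi(c)^2\le2^{o(n)}\|\varphi\|_2^2.$$

For a regular code, we conclude that

$$\mu(T)\le|\mathcal C\cap K|/A+2\varrho^{\xi n/2}+2^{o(n)}\bar Q(T)^{1/2},$$

and all three terms are negligible. $\blacksquare$

## V. Sample Size with Side Information

In this section, we convert Lemma 4 into bounds on the sample size. We first use the variance criterion of [1], and then consider the distribution of the estimate itself.

### A. Variance Criterion

**Lemma 5.** *For every $\epsilon>0$, w.h.p. $|n^{-1}\log P_e+F_1|\le\epsilon$. If $Q$ is interior and $d=\lfloor\omega n\rfloor$, then w.h.p. every density $q$ and real $x$ with $\mu\{q>2^{nx}\bar Q\}\le1/10$ satisfy*

$$n^{-1}\log V(q)\ge2F_1-2D-\tau^+-x-\epsilon.\tag{15}$$

*Proof.* Let $Q$ be interior, and put $G=\mathcal E\cap\{f\ge2^{-n(D+\epsilon)}\bar Q\}$. Under $Q_c$, the quantity $n^{-1}\log(\bar Q/f)$ tends to $D$ in probability. Also $Q_c(\langle c,\ell\rangle\le0)\ge1/2-o(1)$, either by the law of large numbers or because $Q_1$ is even. Hence a regular code has $\tilde\mu(G)\ge1/4-o(1)$.

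If $\mu(T)\le1/10$, then (14) gives $\bar Q(G\setminus T)\ge2^{-n(\tau^++8\epsilon)}$. Taking first $T=\emptyset$ and then $T=\{q>2^{nx}\bar Q\}$, we obtain

$$P_e\ge2^{-n(D+\tau^++9\epsilon)},\qquad\int_{\mathcal E}f^2/q\ge2^{-n(2D+x+\tau^++10\epsilon)}.$$

By mixing, interior laws approach the infimum $F_1$. Both claims now follow from Theorem 1 after rescaling $\epsilon$. $\blacksquare$

The first claim identifies $F_1$ as the familiar error exponent of typical linear codes; see [9] for the binary symmetric channel. Our main result is the following.

**Theorem 2.** *Under the assumptions of Section II-A, the following hold for $0\le\beta\le1$.*

*(a) $S^\star-\beta(1-R)\le S(\beta)\le S^\star$. In particular, $S(0)=S^\star$, and the i.i.d. density $g$ of Theorem 1 attains it.*

*(b) If $R\ge R_{\rm s}$, then $S^\star=0$. If $R<R_{\rm s}$, then $S(\beta)>0$ for every $\beta<1$, while $S(1)=0$.*

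*(c) If $R_{\rm s}'<R<R_{\rm s}$, there is $\beta_0>0$ such that $S(\beta)=S^\star=2F_1-2E_0(1/2)+R$ for all $\beta\le\beta_0$.*

*(d) If $R<R_{\rm cr}$, then $S(\beta)\le(1-\beta)(1-R)$.*

*Proof.* For a density $q$, the set $T_q=\{q>2^{n(\tau-s)}\bar Q\}$ has $\bar Q(T_q)\le2^{-n(\tau-s)}$. Lemmas 4 and 5 therefore give

$$S(\beta)\ge2(F_1-D-\tau)+s\tag{16}$$

for every interior $Q$ and every $s$ allowed by Lemma 4. Conditions (i) and (ii) are open. In these two cases, mixing extends (16) to every feasible $Q$.

(a) The upper bound follows from Theorem 1 and Lemma 5. For the lower bound, we show that every feasible $Q$ satisfies

$$S(\beta)\ge2F_1-2D-\tau^+-\beta(1-R).$$

If $\tau>\beta(1-R)$, this is (16) in case (i). Otherwise the right side is nonpositive, since $F_1\le D+\tau^+$. Taking the supremum over $Q$ proves (a).

(b) If $R\ge R_{\rm s}$, then $R=E_0'(r)$ for some $r\le1/2$. The law $Q^{(r)}$ has $\tau=0$ and is feasible. By (9) and Lemma 1, $F_1\le E_0(r)-rR\le F_{1/2}$, so $S^\star=0$.

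The zero-variance densities $f1_{\mathcal E}/P_e$ of all codes form a 1-family, so $S(1)=0$.

Now let $\beta<1$, and fix $\gamma\in(0,1/2)$ with $h(\gamma)<(1-\beta)(1-R)$. If $R<R_{\rm cr}$, apply (16) to $Q^*$ in case (ii). By (10),

$$S(\beta)\ge\min\{\tau,\ \gamma\lambda,\ (1-\beta)(1-R)-h(\gamma)\}>0.$$

If $R_{\rm cr}\le R<R_{\rm s}$, then $E_0'(r)-R$ takes arbitrarily small positive values on $(1/2,1)$. Choose $r$ in this interval so that $Q^{(r)}$ satisfies

$$0<\tau<\min\{I,\ \gamma\lambda,\ (1-\beta)(1-R)-h(\gamma)\}.$$

This law is interior, and case (ii) allows every $s\in(0,\tau)$. By (9) and Lemma 1, $D+r\tau\le F_1$. Hence

$$S(\beta)\ge2F_1-2D-\tau\ge(2r-1)\tau>0.$$

(c) The law $Q^{(1/2)}$ is interior and has $\tau>0$. By (9) and Lemma 1, $F_{1/2}=D+\tau/2=E_0(1/2)-R/2$. Apply (16) in case (iii) and let $s\uparrow\tau$.

(d) Since $S^\star\le1-R$, we may assume $\beta>0$. Let $j=\lceil\beta(n-k)\rceil$. The side information is the projection $\mathcal C'$ of $\mathcal C$ onto the first $k+j$ coordinates. The projection is injective with probability at least $1-2^{-j}$, and we condition on this event. Then $\mathcal C'$ is uniform among at most $4\cdot2^{kj}$ subspaces.

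Let $\mathcal B$ consist of the words of weight at least $(\delta-\eta)n$ whose projection is a nonzero word of $\mathcal C'$. Use the density

$$q(\mathbf y)=\frac{f(\mathbf y)}\Lambda\sum_{c\in\mathcal B}2^{-\langle c,\ell\rangle/2},\qquad\Lambda=\sum_{c\in\mathcal B}b^{|c|}.$$

W.h.p. $\mathcal C\setminus\{0\}\subseteq\mathcal B$. Then $f/q\le\Lambda$ on $\mathcal E$, so $V(q)\le\Lambda/P_e$. Each word lies in $\mathcal B$ with probability at most $2^{-j}$, which gives

$$\mathbb E\Lambda\le(n+1)\,2^{-j+n(1-R)-n\min_{x\ge\delta-\eta}\Gamma(x)}.$$

Markov's inequality, (10) and Lemma 5 prove (d) as $\eta\downarrow0$. $\blacksquare$

### B. Accuracy of the Estimate

A large variance does not always mean an inaccurate estimate [5]. The next theorem shows that, between $R_{\rm x}$ and $R_{\rm cr}$, the obstruction persists for the estimate itself. The densities may vanish on part of $\mathcal E$, so truncated IS distributions are included.

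**Theorem 3.** *Let $R_{\rm x}<R<R_{\rm cr}$ and $Q=Q^{(1)}$, so that $\tau=R_{\rm cr}-R$.*

*(a) Let $s$ and $\beta$ satisfy the hypotheses of Lemma 4, and fix a $\beta$-family of densities. W.h.p. the code is such that $\hat P_e/P_e\to0$ in probability, uniformly over all adaptive runs with $N\le2^{ns}$.*

*(b) For every $\epsilon>0$, w.h.p. the code is such that $N\ge2^{n(\tau+\epsilon)}$ independent samples from $\bar Q$ give $\hat P_e/P_e\to1$ in probability.*

Under this criterion, the optimal exponent is therefore exactly $R_{\rm cr}-R$ for $\beta\le\beta_0$, and it is positive for every $\beta<1$.

*Proof.* Write $\mu_d$ and $\mathcal U_d$ for $\mu$ and $\mathcal U$ at weight $d$. If $\langle c,\ell\rangle\le0$, then $f\le b^{|c|}Q_c$. So every measurable $G$ satisfies

$$f(\mathcal E\setminus G)\le\sum_{c\in\mathcal C\setminus\{0\}}b^{|c|}Q_c(G^c)\le\sum_{d\ge1}2^{-n\Gamma(d/n)}\mu_d(G^c).\tag{17}$$

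(a) By Lemma 5, there is a sequence $\epsilon_n\to0$ with $n\epsilon_n/\log n\to\infty$ such that $P_e\ge2^{-n(F_1+\epsilon_n)}$ w.h.p. Call $d$ *central* if $(d/n-\omega)^2\le2\epsilon_n$. We have $\Gamma(x)\ge F_1+(x-\omega)^2$ and $\mathbb E\mu_d(\mathbb R^n)\le1$. Hence w.h.p. the noncentral weights contribute $o(P_e)$ to (17), whatever $G$ is.

Choose $\epsilon>0$ so that $s'=s+4\epsilon$ is still allowed by Lemma 4. Lemmas 3 and 4 hold along every sequence of central weights with the same constants. They therefore hold uniformly over these weights and, by a union bound, simultaneously. For each member $q$ of the family, let

$$G_q=\Big(\bigcup_{d\text{ central}}\mathcal U_d\Big)\cap\{q\le2^{n(\tau-s')}\bar Q\}.$$

By Lemma 3, $q(G_q)\le n2^{-n(s+2\epsilon)}$. By Lemmas 3 and 4, $\mu_d(G_q^c)$ is negligible for central $d$. Thus (17) gives $\max_qf(\mathcal E\setminus G_q)=o(P_e)$.

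In an adaptive run, the probability that some $\mathbf y_i$ lies in $G_{q_i}$ is at most $n2^{-2\epsilon n}$. The terms of (3) with $\mathbf y_i\notin G_{q_i}$ have total mean $o(P_e)$. Markov's inequality proves (a).

(b) Let $G=\{f\le2^{-n(D-\epsilon/2)}\bar Q\}$. By Chernoff's bound, $\bar Q(G^c)$ is negligible. The middle expression in (17) has mean at most

$$2^{k-n}(1+b)^n\bar Q(G^c)\le2^{-nF_1}\bar Q(G^c).$$

So w.h.p. the samples outside $G$ contribute mean $o(P_e)$. The remaining part of (3) has mean $(1-o(1))P_e$ and variance at most $2^{-n(D-\epsilon/2)}P_e/N$. Since $D+\tau=F_1$, this variance is $o(P_e^2)$. $\blacksquare$

## VI. The AWGGN Channel

In this section, we compare the optimum with the estimator of [1]. Let $V_p$ be the infimum of $V(q)$ over all densities that depend only on the $L_p$-norm of the noise $\mathbf y-\mathbf 1$. The radial law may depend on the code in any way. High SNR corresponds to $\alpha\to0$, and this limit is taken after $n\to\infty$.

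**Theorem 4.** *Consider the AWGGN channel with shape $p>0$.*

*(a) For every $\alpha$ and every $R>0$ below capacity, there is $\Delta>0$ such that $V_p\ge2^{n(S^\star+\Delta)}$ w.h.p.*

*(b) For fixed $R\in(0,1)$ and all small $\alpha$, w.h.p. $n^{-1}\log V_p\ge(1-\delta)\log(1/\alpha)-O(1)$. The constant depends only on $p$ and $R$.*

*(c) For $p\ge1$ and fixed $R\in(0,1)$, $S(\beta)\to(1-\beta)(1-R)$ as $\alpha\to0$, uniformly in $\beta\in[0,1]$.*

*Proof.* For a test law, $m_p=\mathbb E|Y-1|^p$ is finite because $D<\infty$. Let $\tilde f$ be the generalized Gaussian density with center 1, shape $p$ and this moment. Put $J=D(Q_Y\|\tilde f)$. We first show that, for feasible $Q$ and $\epsilon>0$, w.h.p.

$$n^{-1}\log V_p\ge2F_1-2D-\tau^++J-\epsilon.\tag{18}$$

Since $J-D$ is a continuous function of $m_p$, mixing reduces the claim to interior $Q$.

Let $\Xi=\|\mathbf y-\mathbf 1\|_p^p$, and write $q=\varphi(\Xi)\tilde f$. Under $\tilde f$, the variable $\Xi$ has a Gamma law with shape $n/p$ and mean $nm_p$ [1, Lemma 1]. By Stirling's formula, its density is at least $2^{-\epsilon n}$ on an interval $[n(m_p-\eta),n(m_p+\eta)]$ with fixed $\eta>0$. Since $\int q=1$, the part of this interval where $\varphi>2^{2\epsilon n}$ has Lebesgue measure at most $2^{-\epsilon n}$.

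Under $Q_c$, the variable $\Xi$ falls in the interval with probability $1-o(1)$. Given $y_2,\dots,y_n$, its law is a translate of one of two fixed absolutely continuous laws. It therefore hits the exceptional part with probability $o(1)$, uniformly in $q$. The law of large numbers also gives $\tilde f\le2^{-n(J-\epsilon)}\bar Q$ with probability $1-o(1)$. Hence $\mu\{q>2^{-n(J-3\epsilon)}\bar Q\}=o(1)$ for regular codes, and (15) proves (18) after rescaling $\epsilon$.

(a) Take feasible laws with $D+\tau^+/2\to F_{1/2}$. By (18), it suffices to show that $\liminf J>0$. Suppose otherwise. By (8) and Pinsker's inequality, the density $g$ of Theorem 1 is then an $L^1$ limit of densities symmetric about 1. Since $\nu$ is continuous, $\nu(1+z)=\nu(1-z)$ for all $z$.

However, $\ell(1+z)>\ell(1-z)$ for all $z>0$. So either $v=0$, or $r=0$ and $\nu\equiv0$. In both cases $\nu$ is constant, and (7) gives $\nu(0)\ge r+u/2$. Since $\psi(u)\le u/2$, we get $F_{1/2}=\Psi\le0$. This contradicts $F_{1/2}\ge\max_{0\le r\le1/2}(E_0(r)-rR)>0$.

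(b) As $\alpha\to0$ we have $b\to0$, so eventually $R<R_{\rm x}$ and $Q^*$ has $\omega=\delta$. By (10), the right side of (18) for $Q^*$ is $\tau+J-\epsilon$.

Let $\mathsf h$ denote differential entropy. A density with $\mathbb E|Y-1|^p\le x$ has $\mathsf h\le c_p+p^{-1}\log x$, with equality for the generalized Gaussian of moment $x$. The moment of $f$ is $\alpha^p/p$, and that of $Q_1$ is at most $m_p/\delta$. Using $\mathsf h(Q_Y)\le1+(1-\delta)\mathsf h(f)+\delta\mathsf h(Q_1)$, we obtain

$$J=\mathsf h(\tilde f)-\mathsf h(Q_Y)\ge\frac{1-\delta}p\log\frac{pm_p}{\alpha^p}+\frac\delta p\log\delta-1.$$

Since $Q_1$ is even, $m_p\ge\delta/2$. This proves (b).

(c) For small $\alpha$, apply (16) to $Q^*$ in case (i), and use Theorem 2(d). This gives

$$(1-\beta)(1-R)-H(X|Y)\le S(\beta)\le(1-\beta)(1-R).$$

For $p\ge1$, the density $Q_1$ is even and nonincreasing in $|y|$, so $Q_1(y)\le1/(2|y|)$. It gives $[1-\eta,1+\eta]$ mass at most $\eta/(1-\eta)$ for each $\eta\in(0,1)$. The mass of the same interval under $Q_0=f$ tends to 1. Fano's inequality gives $H(X|Y)\to0$. $\blacksquare$

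## VII. Conclusion

In this paper, we studied how far a better mapping function and side information can improve IS for random linear codes under MLD. On AWGGN channels, replacing the $L_p$-norm by the sum of the function (7) reduces the variance exponentially in $n$, at every rate below capacity. No IS distribution selected with $o(n^2)$ bits of side information improves the exponent further. Below the rate $E_0'(1/2)$, a subexponential relative variance requires $(1-o(1))k(n-k)$ bits.

For $p\ge1$, we determined the entire tradeoff in the high-SNR limit. Its exact shape at finite SNR and intermediate $\beta$ remains open, as does the corresponding question for sparse-graph ensembles.

## Appendix: Proof of Lemma 2

Choose $0<\eta<\min\{t,R\}$ such that $(t-\eta)(R-\eta)>\beta R(1-R)$. We first show that no subcode of dimension at most $k-\eta n$ contains many words of $\mathcal W$. We then count independent tuples.

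Fix an even integer $L$ so large that $aL>2$ and $\log(1+|1-2\omega|^{aL-1})<\eta/4$. Let $N_L$ be the number of $L$-tuples from $\mathcal C\cap\mathcal W$ with sum zero. As in moment computations for weight distributions [13], we classify tuples by their linear dependencies. A *pattern* specifies the positions of a basis among the entries and the expansion of every other entry in that basis. The number of patterns depends only on $L$.

Consider a pattern with $e$ non-basis entries. Since the sum is zero, $e\ge1$. The pattern contributes at most $A^{L-e}$ to $\mathbb EN_L$. If $e>1/a$, this is at most $A^L2^{-k}$ for large $n$.

Suppose instead that $e\le1/a$. Since the sum is zero, every basis vector occurs in the expansion of some non-basis entry. One such entry is therefore a sum of $i\ge(L-e)/e\ge aL-1$ basis vectors. The uniform law on $\mathcal W$ is at most $n+1$ times the i.i.d. Bernoulli($d/n$) law. Hence, for large $n$, the sum of $i$ independent uniform elements of $\mathcal W$ takes any given value with probability at most

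$$(n+1)^i\Big(\frac{1+|1-2d/n|^i}2\Big)^n\le2^{-n+\eta n/4}.$$

This sum must lie in $\mathcal W$, so the pattern contains at most $|\mathcal W|^{L-e+1}2^{-n+\eta n/4}$ tuples. Each lies in $\mathcal C$ with probability at most $2^{-(L-e)(n-k)}$. The contribution is therefore at most

$$A^{L-e+1}2^{-k+\eta n/4}\le A^L2^{-k+\eta n/4}.$$

Summing over patterns and applying Markov's inequality, the event $N_L\le A^L2^{-k+\eta n/2}$ is overwhelming.

On this event, let $\mathcal C_0\subseteq\mathcal C$ be a subspace of dimension at most $k-\eta n$. Apply the Cauchy–Schwarz inequality to the numbers of $(L/2)$-tuples from $\mathcal C_0\cap\mathcal W$ with each possible sum. This gives

$$|\mathcal C_0\cap\mathcal W|^L\le|\mathcal C_0|\,N_L\le A^L2^{-\eta n/2}.$$

With $\zeta=\eta/(4L)$, every such subspace thus contains at most $2^{-2\zeta n}A$ words of $\mathcal W$.

Now suppose in addition that $|\mathcal C\cap K|>2^{-\zeta n}A$, and let $m=\lfloor k-\eta n\rfloor$. Choose $m$ words of $\mathcal C\cap K$ in turn, each outside the span of the earlier ones. At every step there are at least $2^{-\zeta n-1}A$ choices. So $\mathcal C\cap K$ contains at least $(2^{-\zeta n-1}A)^m$ independent $m$-tuples, while their expected number is at most $(2^{-tn}A)^m$. For a fixed $K$, the probability of having so many tuples is at most

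$$2^{-m((t-\zeta)n-1)}\le2^{-(t-\eta)(R-\eta)n^2+o(n^2)}.$$

The family has at most $2^{\beta R(1-R)n^2+o(n^2)}$ members. By the choice of $\eta$, the union bound completes the proof. $\blacksquare$
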